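# The Sharp Number of Evaluation Points for Gradient-Enhanced Gaussian Processes with a Bounded Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract** A gradient-enhanced Gaussian process (GP) receives $d+1$ numbers at each evaluation point in $d$ dimensions. Its covariance matrix is often severely ill-conditioned, which suggests that many of these numbers are nearly redundant and are lost when a nugget is added. In this paper it is proven that, for the Gaussian kernel and suitably selected points, essentially none are lost. Let the inputs be Gaussian and isotropic when measured in the length scales of the kernel. Then $(1+\epsilon)\left(N/(d+1)+d/2\right)+C_\epsilon$ points give an integrated variance of at most $C_\epsilon(\mathcal E_N+\eta)$, where $\mathcal E_N$ is the smallest value attainable with any $N$ linear measurements and $\eta$ is the nugget. The constant does not depend on the dimension, the length scale, the accuracy, or the nugget. The factor $d+1$ cannot be increased and the term $d/2$ cannot be removed. The factor $d+1$ is also attained asymptotically for arbitrary length scales on bounded domains. These results follow from a stable counterpart of the Alexander–Hirschowitz interpolation theorem that holds with any fixed oversampling, uniformly in both the dimension and the degree.

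**Keywords** Gaussian process · Gradient-enhanced surrogate · Condition number · Sample complexity

**Mathematics Subject Classification (2020)** 60G15 · 41A63 · 65D15

## 1 Introduction

Gaussian processes (GPs) are standard surrogates for expensive functions [19]. When an adjoint solver is available, the gradient costs little more than the function itself and can be included in the GP [17, 9]. The usual justification is a count: one evaluation in $d$ dimensions returns $d+1$ numbers, so $d+1$ times fewer evaluations should be needed.

The conditioning of the covariance matrix puts this count in doubt. Gradient-enhanced matrices can be far closer to singular than gradient-free ones [11]. Marchildon and Zingg showed that the condition number can be controlled without discarding points, first by rescaling the data and adding a nugget [14], and later with a diagonal preconditioner [15]. They also observed that the nugget reduces the accuracy of the gradient of the surrogate. Their bounds concern the matrix, and they leave open how much of the factor $d+1$ the regularized surrogate retains.

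For function values alone, the corresponding question is well understood. Weighted least squares is near-optimal in an $N$-dimensional space with $O(N\ln N)$ points [7], and Dolbeault and Chkifa reduced this to $(1+\epsilon)N$ [6]. Less is known for gradients. Peng, Hampton and Doostan showed that they improve sufficient conditions for sparse recovery [18]. Adcock and Sui obtained error bounds in a stronger norm, but with the same asymptotic number of points as without gradients [1]. A high-dimensional analysis of random feature models found that gradients do not always help [10]. The Alexander–Hirschowitz theorem [2] confirms the count for exact interpolation of polynomials at generic points, apart from quadratics and four sporadic cases. However, it gives no bound on the amplification of errors, and so it cannot be applied to a function that is not a polynomial or to a GP with a nugget.

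The aim of this paper is to prove that the full factor $d+1$ survives. Since the relevant polynomial degree changes with the length scale and the accuracy, this requires stability constants that are independent of both the degree and the dimension. It also requires that no logarithmic oversampling be used, since a factor $\ln N$ would eventually exceed the factor being gained.

Section 2 gives the notation, and Section 3 presents the GP and the nugget. The two main theorems are stated in Section 4. Tools for selecting points are derived in Section 5. They are applied to small degrees and bounded dimensions in Section 6, and to large dimensions in Section 7. The theorems are proven and discussed in Section 8. The longer proofs follow the references.

## 2 Notation

Matrices and operators are written in sans-serif font, with operator norm $\|\cdot\|$ and Frobenius norm $\|\cdot\|_F$. The standard Gaussian measure on $\mathbb R^d$ and its density are both denoted by $\gamma$. For a function, $\|\cdot\|$ is the $L^2(\gamma)$ norm. Positive absolute constants, which may change between lines, are denoted by $C$, and subscripts show any dependence on parameters.

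The space $\Pi_k$ of polynomials of total degree at most $k$ has dimension $N_k=\binom{d+k}{d}$. For a given $k\ge1$ we write
$$Jg=(g,\;k^{-1/2}\nabla g).$$
For $p\in\Pi_k$ we have
$$\|p\|^2\le\|Jp\|^2\le2\|p\|^2,\qquad \int|x|^2p^2\,d\gamma\le(2d+4k)\|p\|^2. \tag{1}$$
The first relation follows from the Hermite expansion. The second follows from it and from $\|\nabla p-xp/2\|^2=\|\nabla p\|^2+\frac d2\|p\|^2-\frac14\|xp\|^2$.

## 3 Gaussian process and the role of the nugget

Consider a centred GP $f$ with the Gaussian kernel $\exp(-\sum_i\theta_i(x^{(i)}-y^{(i)})^2)$. Multiplying the $i$-th coordinate by $\sqrt{2\theta_i}$ gives the kernel
$$\mathcal K(x,y)=e^{-|x-y|^2/2}.$$
This is a non-isotropic rescaling of the kind used in [14], and it is equivalent to the preconditioner of [15]. These coordinates are used throughout.

For a set $\mathsf X$ of $n$ distinct points, let $\mathsf K_\nabla$ be the covariance matrix of the values and gradients, and let $\boldsymbol k_\nabla(x)$ hold their covariances with $f(x)$. With a nugget $\eta\ge0$ and an input distribution $\mu$, the variance and the integrated variance are
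$$\sigma_f^2(x)=1-\boldsymbol k_\nabla(x)^T(\mathsf K_\nabla+\eta\mathsf I)^{-1}\boldsymbol k_\nabla(x),\qquad \mathcal I(\mathsf X,\eta)=\int\sigma_f^2\,d\mu .$$
The quantity $\sigma_f^2(x)$ is the smallest mean squared error for estimating $f(x)$ when each datum has an independent $\mathcal N(0,\eta)$ error.

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\mathcal K$ on $L^2(\mu)$, and let $\mathcal E_N=\sum_{j>N}\lambda_j$. Conditioning on $N$ linear measurements changes the covariance operator by an operator of rank at most $N$. By Weyl's inequalities the integrated variance is then at least $\mathcal E_N$, with equality for the leading Karhunen–Loève coefficients. In particular, no gradient-free GP with $N$ points does better than $\mathcal E_N$.

**Lemma 1** *For any $n$ points and $\eta=n/(\kappa_{\max}-1)$, where $\kappa_{\max}>1$, we have*
$$\kappa(\mathsf K_\nabla+\eta\mathsf I)\le\kappa_{\max},\qquad \mathcal I(\mathsf X,\eta)\ge\max\left(\mathcal E_{n(d+1)},\,\kappa_{\max}^{-1}\right).$$

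*Proof* Write $\mathsf K_\nabla=\mathsf B^*\mathsf B$, where the columns of $\mathsf B$ represent the data in the reproducing kernel Hilbert space (RKHS). The $d+1$ columns for one point are orthonormal. Hence $\mathsf B\mathsf B^*$ is a sum of $n$ orthogonal projections and $\|\mathsf K_\nabla\|\le n$, which gives the first bound. We also have
$$\sigma_f^2(x)=\eta\left\langle\mathcal K(x,\cdot),(\mathsf B\mathsf B^*+\eta\mathsf I)^{-1}\mathcal K(x,\cdot)\right\rangle\ge\frac{\eta}{n+\eta}=\frac1{\kappa_{\max}}.$$
The remaining bound holds since there are $n(d+1)$ measurements. ∎

## 4 The worth of a gradient evaluation

The main result shows that $n$ gradient evaluations can nearly match the best $n(d+1)$ linear measurements.

**Theorem 1** *For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. Let $d,N\ge1$, $\sigma>0$, $\eta\ge0$ and $\mu=\mathcal N(0,\sigma^2\mathsf I)$. For every integer*
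$$n\ge(1+\epsilon)\left(\frac N{d+1}+\frac d2\right)+C_\epsilon$$
*there is a set $\mathsf X$ of $n$ points with $\mathcal I(\mathsf X,\eta)\le C_\epsilon(\mathcal E_N+\eta)$. In particular, the nugget of Lemma 1 gives both*
$$\kappa(\mathsf K_\nabla+\eta\mathsf I)\le\kappa_{\max}\qquad\text{and}\qquad\mathcal I(\mathsf X,\eta)\le C_\epsilon\left(\mathcal E_N+\frac n{\kappa_{\max}-1}\right).$$

Theorem 1 is derived from a statement that does not involve a kernel. Let $\mathcal V\subset L^2(\gamma;\mathbb R^\nu)$ be a finite-dimensional space of functions that are continuous away from the origin. A *rule* is a random linear map
$$\mathsf Rh=\sum_i\mathsf R_i\,h(x_i),\qquad \mathsf R_i:\mathbb R^\nu\to\mathcal V .$$
The points and the maps $\mathsf R_i$ are random and do not depend on $h$. Almost surely, the points are distinct and avoid any given null set. Define
$$n_*(d,k)=\begin{cases}N_k/(d+1)&\text{if }k\ne2,\\ d+1&\text{if }k=2.\end{cases}$$

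**Theorem 2** *For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. For all $d,k\ge1$ there is a rule with values in $J\Pi_k$ that uses at most $(1+\epsilon)n_*(d,k)+C_\epsilon$ points, is the identity on $J\Pi_k$, and satisfies*
$$\mathbb E\|h-\mathsf Rh\|^2\le C_\epsilon\inf_{p\in\Pi_k}\|h-Jp\|^2\qquad\text{for all }h\in L^2(\gamma;\mathbb R^{d+1}).$$

Taking $h=Jg$ gives a near-best polynomial approximation of $g$ and of its gradient. Fewer than $n_*$ points cannot even identify a member of $\Pi_k$. For $k\neq2$ this is a count of dimensions. For $k=2$, any $d$ points lie on a hyperplane, and the square of its equation has zero value and gradient there.

## 5 Relations for selecting the evaluation points

The points are selected in stages, with each stage acting on the error left by the previous ones. For function values this idea was used in [21, 12].

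**Definition 1** *An $(n,A,r)$-reduction of a subspace $W\subset\mathcal V$ is a rule with at most $n$ points such that $\dim(\mathsf I-\mathsf R)W\le r$ almost surely and $\mathbb E\|h-\mathsf Rh\|^2\le A\|h\|^2$ for all $h$.*

Theorem 2 asks for a reduction of $J\Pi_k$ with $r=0$. Reductions can be composed. After $\mathsf R$ is drawn, draw an $(n',A',r')$-reduction $\mathsf R'$ of $(\mathsf I-\mathsf R)W$. Then $\mathsf R+\mathsf R'(\mathsf I-\mathsf R)$ is an $(n+n',AA',r')$-reduction of $W$. All choices below come from finite-dimensional spectral decompositions and can be made measurably.

### 5.1 Reducing a small subspace

Let $\Phi_W(x):W\to\mathbb R^\nu$ denote evaluation at $x$. The next lemma allows some components of each observation to be ignored.

**Lemma 2** *Let $\mathsf E(x)$ be a field of orthogonal projections in $\mathbb R^\nu$. Suppose that $\|\mathsf Ew\|^2\le a\|w\|^2$ for $w\in W$, where $a\le\frac34$, and that $\int\|(\mathsf I-\mathsf E)\Phi_W\|^2d\gamma\le b$. For $0<\tau\le\frac12$, the space $W$ has a reduction with parameters*
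$$\left(\lceil b/\tau^4\rceil,\;(1+16a)(1+C\tau),\;32\tau^2\dim W\right).$$

*Proof* See Section 10. ∎

**Lemma 3** *Every subspace $W$ has a $(C\dim W,\,C,\,0)$-reduction.*

*Proof* Let $r=\dim W$. At stage $j=0,1,\dots$ apply Lemma 2 with $\mathsf E=0$, $a=0$, $b=2^{-j}r$ and $\tau_j=2^{-3-j/8}$. Each stage at least halves the dimension, and we stop when $2^{-j}r<1$. Stage $j$ uses at most $2^{13-j/2}r$ points, and $\prod_j(1+C\tau_j)\le C$. ∎

### 5.2 Reducing most of a space

Let $v=\dim\mathcal V$ and $\Phi=\Phi_{\mathcal V}$, and define
$$\chi(x)=\|\Phi(x)\|^2,\qquad \mathsf U(x)=\chi(x)^{-1/2}\Phi(x)^*,\qquad dm=\chi\,d\gamma .$$
For all spaces used here $\chi>0$ almost everywhere. We have $\|\mathsf U(x)\|=1$ and $\int\mathsf U\mathsf U^*dm=\mathsf I$. For points $x_i$ we write $\mathsf U_i=\mathsf U(x_i)$ and $\mathsf S=\sum_i\mathsf U_i\mathsf U_i^*$.

**Lemma 4** *Suppose that at most $n$ distinct random points satisfy $\mathbb E\sum_i\delta_{x_i}\le Bm$, and that $\mathsf S$ has at most $r$ eigenvalues below $t>0$ almost surely. Then $\mathcal V$ has an $(n,\,2+2B/t,\,r)$-reduction.*

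*Proof* Let $\mathsf S_t^+$ invert $\mathsf S$ on its eigenspaces with eigenvalue at least $t$ and vanish on the others. The rule $\mathsf Rh=\mathsf S_t^+\sum_i\mathsf U_ih(x_i)\chi(x_i)^{-1/2}$ is the identity on the former eigenspaces. Since $\|\mathsf S_t^+\mathsf S\mathsf S_t^+\|\le1/t$, we have $\|\mathsf Rh\|^2\le t^{-1}\sum_i|h(x_i)|^2/\chi(x_i)$. The expectation of the last quantity is at most $B\|h\|^2/t$. ∎

The next proposition selects points with a resolvent, as in [3, 6]. A determinant is used to measure progress, so that one point can count for many dimensions.

**Proposition 1** *Let $\epsilon,c\in(0,1)$ and $\nu/2\le D'\le v$. Suppose that for every operator $0\preceq\mathsf M\preceq\mathsf I$ on $\mathcal V$ with $\operatorname{tr}\mathsf M\ge\epsilon v$, the set*
$$\Omega_{\mathsf M}=\{x:\ \mathsf U(x)^*\mathsf M\mathsf U(x)\text{ has at least }D'\text{ eigenvalues}\ge c\}$$
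*satisfies $m(\Omega_{\mathsf M})\ge cv/D'$. Then $\mathcal V$ has a $\left((1+\epsilon)v/D',\,C_{\epsilon,c},\,2\epsilon v\right)$-reduction.*

*Proof* Fix $t\in(0,c)$ with $(c/t)^{1+\epsilon}>1+6/t$, and start with $\mathsf S=0$. While $\mathsf M=t(\mathsf S+t\mathsf I)^{-1}$ has trace at least $\epsilon v$, draw a point from the normalized restriction of $m$ to $\Omega_{\mathsf M}$ and update $\mathsf S$. Each point multiplies $\det(\mathsf I+\mathsf S/t)$ by
$$\det(\mathsf I+\mathsf U^*\mathsf M\mathsf U/t)\ge(c/t)^{D'}.$$
Suppose that $n=\lceil(1+\epsilon)v/D'\rceil\le3v/D'$ points are drawn. Then $\operatorname{tr}\mathsf S\le n\nu\le6v$, and the inequality of arithmetic and geometric means gives $(c/t)^{(1+\epsilon)v}\le(1+6/t)^v$. This contradicts the choice of $t$, so the process stops earlier.

When it stops we have $\operatorname{tr}\mathsf M<\epsilon v$, and hence at most $2\epsilon v$ eigenvalues of $\mathsf S$ are below $t$. Lemma 4 applies with $B=2/c$. ∎

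## 6 Bounding the number of points for a small degree or a bounded dimension

**Proposition 2** *Theorem 2 holds for $k\in\{1,2\}$.*

*Proof* Consider the scalar space $\Pi_{k-1}$, whose dimension is $v=n_*(d,k)$. The measure $m$ has mass $v$, and $\mathsf U^*\mathsf M\mathsf U\in[0,1]$ has integral $\operatorname{tr}\mathsf M$. Thus Proposition 1 applies with $D'=1$ and $c=\epsilon/2$. With Lemma 3 we obtain a $((1+C\epsilon)v,C_\epsilon,0)$-reduction of $\Pi_{k-1}$.

Apply this rule, with the same points, to each of the last $d$ components of $h$, and call the result $\hat h$. Let $p\in\Pi_k$ have mean zero, with $k^{-1/2}\nabla p$ equal to the orthogonal projection of $\hat h$ onto $\nabla\Pi_k$. The Gaussian Poincaré inequality gives $\|Jp\|^2\le3\|\hat h\|^2$. The rule $h\mapsto Jp$ reproduces all polynomials in $\Pi_k$ of mean zero, so it is a reduction with $r=1$. Lemma 3 and a rescaling of $\epsilon$ complete the proof. ∎

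For a fixed dimension, the key fact is that a large space of polynomials cannot have nearly dependent values and gradients almost everywhere.

**Proposition 3** *For every $d\ge1$ and $\epsilon\in(0,1)$ there are $c>0$ and $k_0$ such that, for all $k\ge k_0$, the hypothesis of Proposition 1 holds for $\mathcal V=J\Pi_k$ with $D'=d+1$.*

*Proof* See Section 11. ∎

## 7 Bounding the number of points for a large dimension

In this section $k\ge3$, $\epsilon$ is below a small absolute constant, and $d$ is above a threshold that depends only on $\epsilon$. Lemma 3 is now too expensive for a subspace of dimension $\epsilon N_k$, since only about $N_k/d$ points are available in total. Rotational symmetry is used to overcome this.

### 7.1 Tangential gradients

Let $\mathcal H_\ell$ be the space of homogeneous harmonic polynomials of degree $\ell$, and let $\Lambda_\ell=\ell(\ell+d-2)$. The space $\Pi_k$ is the direct sum of the spaces $|x|^{2j}\mathcal H_\ell$ with $\ell+2j\le k$ [8]. Set
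$$i=\lceil kd^{-1/3}\rceil,\qquad\mathcal L=\{k-4i+3,\dots,k\},\qquad\alpha=\frac1{k-1}+16d^{-1/3},$$
and let $\Pi'$ be the sum of those spaces with $\ell\in\mathcal L$. Let $\mathsf P_x$ be the orthogonal projection onto $x^\perp$, and let $Tp=\mathsf P_x\nabla p$.

**Lemma 5** *The following statements hold.*

1. *The sum of $(2\ell+d-2)/\Lambda_\ell$ over the $\ell\in\mathcal L$ of either parity is at most $\alpha$.*
2. *We have $\|Tp\|^2\ge k\|p\|^2/16$ for $p\in\Pi'$.*
3. *We have $N_k-\dim\Pi'\le2d^{-4/3}N_k$.*

*Proof* See Section 12.1. ∎

For the rest of this section $\mathcal V=T\Pi'$, $D=d-1$ and $L=v/D$. Invariance under the orthogonal maps that fix $x$ gives $\mathsf U(x)^*\mathsf U(x)=\mathsf P_x$. The measure $m$ therefore has mass $L$.

A gradient covariance block of an isotropic kernel is a multiple of the identity plus a matrix of rank one. This structure was used in [20] to accelerate linear algebra. Here it is used to show that few members of $\mathcal V$ can concentrate in a small number of directions, even if those directions vary arbitrarily with $x$.

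**Proposition 4** *Let $\mathsf Z(x)$ be a field of symmetric operators on $x^\perp$ with $\|\mathsf Z(x)\|\le1$, and let $\mathsf T_{\mathsf Z}=\int\Phi^*\mathsf Z\Phi\,d\gamma$.*

1. *If each $\mathsf Z(x)$ is a projection of rank at most $s$, then for $\xi>0$ at most $12s^2v/(D\xi)^2$ eigenvalues of $\mathsf T_{\mathsf Z}$ exceed $\alpha+\xi$.*
2. *If each $\mathsf Z(x)$ has trace zero, then $\|\mathsf T_{\mathsf Z}\|_F^2\le(\alpha+Cd^{-1/2})v$.*

*Proof* See Section 12.2. ∎

### 7.2 The first stage

**Proposition 5** *If $k>\ln d$, then $\mathcal V$ has a $((1+C\epsilon)L,\,C_\epsilon,\,2\epsilon v)$-reduction.*

*Proof* Let $\mathsf M$ be as in Proposition 1. Write $\mathsf U^*\mathsf M\mathsf U=\bar\lambda(x)\mathsf P_x+\mathsf Z(x)$, where $\operatorname{tr}\mathsf Z=0$. Then $0\le\bar\lambda\le1$, $\|\mathsf Z\|\le1$ and $\int\bar\lambda\,dm\ge\epsilon L$. With $\delta^2=\alpha+Cd^{-1/2}$, Proposition 4 gives
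$$\int\|\mathsf Z\|_F^2\,dm=\operatorname{tr}(\mathsf M\mathsf T_{\mathsf Z})\le\sqrt v\,\|\mathsf T_{\mathsf Z}\|_F\le\delta DL.$$
Hence both $\bar\lambda\ge\epsilon/2$ and $\|\mathsf Z\|_F^2\le4\delta D/\epsilon$ hold on a set of $m$-measure at least $\epsilon L/4$. On this set at most $64\delta D/\epsilon^3$ eigenvalues of $\mathsf U^*\mathsf M\mathsf U$ on $x^\perp$ are below $\epsilon/4$. This number is at most $\epsilon D$ for large $d$, since $\delta\to0$ uniformly for $k>\ln d$. Proposition 1 thus applies with $D'=(1-\epsilon)D$ and $c=\epsilon/8$. ∎

For smaller degrees $\alpha$ need not be small, and independent points are used instead.

**Proposition 6** *If $3\le k\le\ln d$, then $\mathcal V$ has a $((1+\epsilon)L+1,\,C_\epsilon,\,d^{-1/13}v)$-reduction.*

*Proof* See Section 12.3. ∎

### 7.3 The remaining subspace

**Proposition 7** *Let $\rho>0$ be below a small absolute constant, and let $j$ be the least nonnegative integer with $\rho^{(33/32)^j}\le d^{-2}$. Every $W\subset\mathcal V$ with $\dim W\le\rho v$ has a reduction with parameters*
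$$\left(C\rho^{1/8}L+j,\;Ce^{16\alpha j},\;d^{-2}v\right).$$

*Proof* Let $s=\lfloor\rho^{3/4}D\rfloor$, and let $\mathsf E(x)$ project onto the $s$ leading eigenvectors of $\Phi_W(x)\Phi_W(x)^*$ in $x^\perp$. Then
$$\int\|(\mathsf I-\mathsf E)\Phi_W\|^2d\gamma\le\frac1{s+1}\int\|\Phi_W\|_F^2\,d\gamma=\frac{\dim W}{s+1}\le\rho^{1/4}L.$$
Apply Proposition 4 with $\xi=\rho^{1/8}$. It gives a subspace $W'\subset W$ of codimension at most $12\rho^{5/4}v$ on which $\|\mathsf Ew\|^2\le(\alpha+\rho^{1/8})\|w\|^2$. We have $\alpha+\rho^{1/8}\le\frac34$ because $k\ge3$.

Lemma 2, applied to $W'$ with $\tau=\rho^{1/32}$, now gives a reduction of $W$ with
$$n\le\rho^{1/8}L+1,\qquad A\le e^{16\alpha+C\rho^{1/32}},\qquad r\le(12\rho^{5/4}+32\rho^{17/16})v\le\rho^{33/32}v.$$
Compose $j$ such reductions, with parameters $\rho_l=\rho^{(33/32)^l}$ for $0\le l<j$. The result follows from $\sum_l\rho_l^{1/8}\le C\rho^{1/8}$ and $\sum_l\rho_l^{1/32}\le C$. ∎

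### 7.4 Combined results

**Proposition 8** *For $k\ge3$ and $d\ge d_0(\epsilon)$, the space $J\Pi_k$ has a $\left((1+C\epsilon^{1/8})N_k/(d+1),\,C_\epsilon,\,0\right)$-reduction.*

*Proof* If $k>\ln d$, compose Propositions 5 and 7 with $\rho=2\epsilon$. In this case $j\le C\ln\ln d$ and $\alpha\le C/\ln d$. Otherwise compose Propositions 6 and 7 with $\rho=d^{-1/13}$, for which $j\le C$. In both cases $\alpha j\le C$. Since $L\ge d^2/C$, we obtain a $((1+C\epsilon^{1/8})L,C_\epsilon,d^{-2}v)$-reduction $\mathsf R$ of $\mathcal V$.

Let $h'$ denote the last $d$ components of $h\in L^2(\gamma;\mathbb R^{d+1})$, and set
$$\tilde{\mathsf R}h=JT^{-1}\mathsf R\big(\sqrt k\,\mathsf P_xh'\big).$$
Lemma 5 and Eq. (1) give $\mathbb E\|\tilde{\mathsf R}h\|^2\le C_\epsilon\|h\|^2$. For $p\in\Pi'$ we have $Jp-\tilde{\mathsf R}Jp=JT^{-1}(\mathsf I-\mathsf R)Tp$. Thus $\tilde{\mathsf R}$ is a reduction of $J\Pi_k$ with $r\le3d^{-4/3}N_k$. Lemma 3 removes the remaining subspace with at most $Cd^{-4/3}N_k\le\epsilon N_k/(d+1)$ further points. ∎

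## 8 Results and discussion

### 8.1 Proof of Theorem 2

Proposition 2 covers $k\le2$, and Proposition 8 covers $k\ge3$ with $d\ge d_0(\epsilon)$. For $d<d_0$, use Propositions 3 and 1 with $\epsilon/d_0$ in place of $\epsilon$, followed by Lemma 3. This requires at most $(1+C\epsilon)N_k/(d+1)$ points once $k$ exceeds a threshold that depends only on $\epsilon$. Finitely many pairs $(d,k)$ remain, and for these Lemma 3 uses at most $C_\epsilon$ points. The theorem follows by decreasing $\epsilon$ and applying Definition 1 to $h-Jp$. ∎

### 8.2 Proof of Theorem 1

*Change of variables.* Define $q\in(0,1)$ by $\sigma^2=q/(1-q)^2$, and set
$$c^2=\frac q{1-q^2},\qquad w(u)=\left(\frac{1-q}{1+q}\right)^{d/4}e^{\frac{q|u|^2}{2(1+q)}},\qquad g(u)=w(u)f(cu).$$
The measure $w^2\gamma$ is $\mathcal N(0,\frac{1+q}{1-q}\mathsf I)$, so $f\mapsto g$ is unitary from $L^2(\mu)$ to $L^2(\gamma)$. By Mehler's formula, the orthonormal Hermite coefficients of $g$ are independent, and those of degree $l$ have variance $(1-q)^dq^l$. These variances are the eigenvalues $\lambda_j$ [19, Section 4.3.1].

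Let $Y$ be the negative binomial variable with
$$\mathbb P(Y=l)=\binom{l+d-1}{l}(1-q)^dq^l.$$
Its mean is $\bar Y=dq/(1-q)$, its variance is $\bar Y+\bar Y^2/d$, and $\mathcal E_{N_k}=\mathbb P(Y>k)$.

*Selecting the degree.* Let $k\ge1$ be the largest integer with $N_k\le(1+\epsilon)N$, and let $k=1$ if there is none. Then $N<N_{k+1}/(1+\epsilon)$. The tail $\mathcal E_N$ therefore contains at least a fraction $\epsilon/(1+\epsilon)$ of the eigenvalues of degree $k+1$, along with all those of higher degree. This gives
$$\mathbb P(Y>k)\le2\mathcal E_N/\epsilon. \tag{2}$$
If $\mathbb P(Y>k)\ge\frac1{12}$, the theorem follows from $\mathcal I\le1$. Otherwise $\bar Y\le2k$, since the Paley–Zygmund inequality gives $\mathbb P(Y>\bar Y/2)\ge\frac1{12}$ whenever $\bar Y\ge1$.

The ratios $\mathbb P(Y=l+1)/\mathbb P(Y=l)$ are nonincreasing. Hence the law of $Y-k-1$ given $Y>k$ is stochastically dominated by that of $Y$. It follows that
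$$\mathbb E\inf_{p\in\Pi_k}\|J(g-p)\|^2=\mathbb E\left[(1+Y/k)\mathbf 1_{Y>k}\right]\le5\,\mathbb P(Y>k). \tag{3}$$

*The nugget.* Draw the rule of Theorem 2 independently of $f$. Denote its points by $u_i$, and evaluate $f$ and $\nabla f$ at the points $cu_i$. Independent errors of variance $\eta$ in these data produce independent centred errors $\xi_i$ in $Jg(u_i)$. Their covariance $\Sigma(u_i)$ satisfies
$$\int\operatorname{tr}\Sigma\,d\gamma=\eta\int\left(1+\frac{c^2d}k+\frac{q^2|u|^2}{k(1+q)^2}\right)w^2d\gamma=\eta\left(1+\frac{\bar Y}k\right)\le3\eta.$$
Apply $\mathbb E\|\mathsf Rh\|^2\le C_\epsilon\|h\|^2$ to $h=\Sigma^{1/2}\zeta$, where $\zeta$ takes an independent standard normal value on each cube of a dyadic grid. Sufficiently fine grids separate the points $u_i$. Fatou's lemma therefore gives
$$\mathbb E\Big\|\sum_i\mathsf R_i\xi_i\Big\|^2=\mathbb E\sum_i\|\mathsf R_i\Sigma(u_i)^{1/2}\|_F^2\le C_\epsilon\eta. \tag{4}$$

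*Conclusion.* By Theorem 2 and Eqs. (2)–(4), applying the rule to the noisy data estimates $f$ in $L^2(\mu)$ with mean squared error at most $C_\epsilon(\mathcal E_N+\eta)$. For each set of points, the posterior mean is at least as accurate. Some realization thus has $\mathcal I(\mathsf X,\eta)\le C_\epsilon(\mathcal E_N+\eta)$.

Since $n_*(d,1)=1$ and $n_*(d,k)\le N_k/(d+1)+d/2$, at most $(1+\epsilon)^2(N/(d+1)+d/2)+C_\epsilon$ points are used. Adding points cannot increase $\mathcal I$. Replacing $\epsilon$ by $\epsilon/3$ completes the proof. ∎

**Remark 1** The term $d/2$ is necessary. Take $N=N_2$, for which $N/(d+1)+d/2=d+1$, and let $q\to0$. Then $\mathcal E_N=O(q^3)$. With at most $d$ points, some quadratic $p$ with $\|p\|=1$ has zero data. Its squared norm in the RKHS of $g$ is at most $(1-q)^{-d}q^{-2}$, and so $\mathcal I\ge(1-q)^dq^2$ even when $\eta=0$.

### 8.3 Bounded domains and arbitrary length scales

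Since Theorem 1 is uniform in $\sigma$, it also applies to the boxes and non-isotropic hyperparameters considered in [14].

**Corollary 1** *Fix $d$, any $\boldsymbol\theta\in(0,\infty)^d$, the uniform distribution $\mu$ on a bounded open set, and $a>0$. Let $N(\delta)$ be the least $N$ with $\mathcal E_N\le\delta$. Let $n(\delta)$ be the least number of points that achieves $\mathcal I\le\delta$ with the nugget of Lemma 1 and $\kappa_{\max}=\delta^{-1-a}$. Then*
$$\lim_{\delta\to0}\frac{N(\delta)}{n(\delta)}=d+1.$$

*Proof* Constants in this proof may depend on $d$, $\boldsymbol\theta$, $\mu$ and $\epsilon$. After the rescaling of Section 3 we have $\mu\le e^{Ck}\mathcal N(0,\mathsf I/k)$. For the latter measure $q\le1/k$, and so $\mathbb P(Y>k)\le e^{Ck}k^{-k}$. Theorem 1 thus provides $(1+\epsilon)N_k/(d+1)+C$ points for which
$$\mathcal I\le e^{Ck}(k^{-k}+\eta) \tag{5}$$
with respect to $\mu$.

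Conversely, the function $e^{-|x|^2/2}\sum_{|\beta|\le k}c_\beta x^\beta$ has squared RKHS norm $\sum\beta!\,c_\beta^2\le k^k\sum c_\beta^2$. Its squared $L^2(\mu)$ norm is at least $e^{-Ck}\sum c_\beta^2$, because the orthonormal Legendre polynomials of degree at most $k$ on a cube inside the domain have coefficients bounded by $e^{Ck}$. The min–max principle gives $\lambda_{N_k}\ge e^{-Ck}k^{-k}$.

Let $k_\pm=\lfloor(1\pm\epsilon)\ln(1/\delta)/\ln\ln(1/\delta)\rfloor$. For small $\delta$ we have $\lambda_{N_{k_-}}>\delta$, while the bound in Eq. (5) with $k=k_+$ is below $\delta$. Using Lemma 1 for the middle inequality, we obtain
$$N_{k_-}\le N(\delta)\le(d+1)n(\delta)\le(1+\epsilon)N_{k_+}+C.$$
Since $N_k\sim k^d/d!$ and $\epsilon$ is arbitrary, the result follows. ∎

The exponent of $\kappa_{\max}$ is sharp for this nugget, since Lemma 1 excludes $\mathcal I\le\delta$ when $\kappa_{\max}<1/\delta$.

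### 8.4 Limitations

The constants are not explicit, since Proposition 3 uses compactness. The points are drawn from specially constructed distributions, and no claim is made for Latin hypercubes or for the iterates of an optimizer. The hyperparameters are assumed to be known. Uniformity in $d$ requires the inputs to be isotropic after rescaling. Some assumption of this kind is unavoidable, because the gradient of a function of one known coordinate contains only one useful number.

## 9 Conclusions

The ill-conditioning of the gradient-enhanced Gaussian covariance matrix does not prevent a GP from using essentially all of its data. With suitable points, the rescaled and regularized GP obtains from each evaluation nearly the benefit of $d+1$ optimal linear measurements, up to a constant factor in the error and about $d/2$ additional points. This holds simultaneously for all dimensions, length scales and accuracies. Limiting the condition number to $\kappa_{\max}$ adds at most $C_\epsilon n/(\kappa_{\max}-1)$ to the bound on the integrated variance. The underlying recovery theorem does not involve a kernel, and so it applies equally to gradient-enhanced Hermite polynomial chaos.

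## 10 Proof for Section 5

We prove Lemma 2 and may assume that $W\ne\{0\}$. Let $\mathsf G=\int\Phi_W^*(\mathsf I-\mathsf E)\Phi_W\,d\gamma$, so that $\mathsf G\succeq\mathsf I/4$. Draw $n=\lceil b/\tau^4\rceil$ independent points whose density $\pi$ with respect to $\gamma$ is proportional to $\|(\mathsf I-\mathsf E)\Phi_W\|^2$. Define
$$\mathsf R_0h=\frac1n\sum_i\frac{\mathsf G^{-1}\Phi_W(x_i)^*(\mathsf I-\mathsf E(x_i))h(x_i)}{\pi(x_i)},\qquad\bar{\mathsf R}h=\mathbb E\,\mathsf R_0h.$$
Independence gives
$$\mathbb E\|\mathsf R_0h-\bar{\mathsf R}h\|^2\le\frac{16b}n\|h\|^2\le16\tau^4\|h\|^2. \tag{6}$$

The map $\bar{\mathsf R}$ is the identity on $W$. For $h\perp W$ we have $\bar{\mathsf R}h=-\mathsf G^{-1}\mathsf P_W(\mathsf Eh)$, where $\mathsf P_W$ is the orthogonal projection onto $W$. This vector lies in $W$ and has norm at most $4\sqrt a\|h\|$. Therefore, for all $h$,
$$\|h-\bar{\mathsf R}h\|^2\le(1+16a)\|h\|^2. \tag{7}$$

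Let $\Delta=\mathsf R_0|_W-\mathsf I$. By Eq. (6), the event $\|\Delta\|_F^2\le32\tau^4\dim W$ has probability at least $\frac12$. We condition on this event, which at most doubles the bound in Eq. (6). At most $32\tau^2\dim W$ singular values of $\Delta$ then exceed $\tau$.

Let $\mathsf P$ project onto the other right singular vectors, and set $\mathsf R=(\mathsf I+\Delta\mathsf P)^{-1}\mathsf R_0$. This rule is the identity on the range of $\mathsf P$, and $\|\mathsf Rh-\mathsf R_0h\|\le2\tau\|\mathsf R_0h\|$. Eqs. (6) and (7) now give
$$\left(\mathbb E\|h-\mathsf Rh\|^2\right)^{1/2}\le\left(\sqrt{1+16a}+C\tau\right)\|h\|,$$
which completes the proof. ∎

## 11 Proof for Section 6

We prove Proposition 3. Constants here may depend on $d$ and $\epsilon$, and we take $k\ge d$.

*Rescaling.* Write $\mathsf M=\sum_iJp_i\otimes Jp_i$ and define
$$\psi_i(z)=k^{-d/4}(p_i\sqrt\gamma)(z/\sqrt k),\qquad\Psi(z,z')=\sum_i\psi_i(z)\psi_i(z').$$
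Let $\Gamma(z)$ be the sum of the outer products of the vectors $(\psi_i,\nabla\psi_i)(z)$ with themselves. Since $\mathsf M\preceq\mathsf I$, the operator with kernel $\Psi$ has norm at most one on $L^2(dz)$.

We have $\partial_j(p\sqrt\gamma)=\frac12(\partial_jp-\partial_j^*p)\sqrt\gamma$, where $\partial_j^*=x^{(j)}-\partial_j$. Both $\partial_j$ and $\partial_j^*$ have norm at most $\sqrt{l+1}$ on $\Pi_l$. Applying the Sobolev inequality to combinations of the $\psi_i$ with unit coefficient vectors therefore gives
$$\sum_i|\partial^\beta\psi_i(z)|^2\le C_d\left(1+\frac{|\beta|+d}k\right)^{|\beta|+d} \tag{8}$$
for every $z$ and every multi-index $\beta$.

By Eq. (1), the function $\Psi(z,z)$ has integral at least $\epsilon N_k/2$, and at most $\frac38$ of its integral comes from $|z|>4k$. Its integral over $|z|\le4k$ is thus at least $\epsilon k^d/(4\,d!)$.

Fix an integer $r$, to be selected below, and take $k\ge r$. Cover this ball with grid cubes of side $r$ inside $[-5k,5k]^d$. Call a cube *heavy* if $\Psi(z,z)$ has integral at least $ar^d$ over it, where $a=\epsilon/(8\cdot10^dd!)$. The other cubes contribute at most $\epsilon k^d/(8\,d!)$ in total. By Eq. (8), there are at least $c(k/r)^d$ heavy cubes.

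*Nondegeneracy on heavy cubes.* We claim that, for a suitable $r$ and all large $k$, each heavy cube contains a point where $\Gamma\succeq c\mathsf I$, with $c>0$ independent of $k$ and $\mathsf M$.

Suppose that this fails. There is then a sequence of heavy cubes, with $k\to\infty$, on which $\lambda_{\min}(\Gamma)\to0$ uniformly. Translate them to $Q=[-r/2,r/2]^d$. By Eq. (8), a subsequence of the kernels converges locally uniformly, with all derivatives, to a positive semidefinite kernel $\Psi_\infty$. Every $w$ in its RKHS $\mathcal W$ satisfies
$$\|w\|_{L^2(Q)}\le\|w\|_{\mathcal W},\qquad|\partial^\beta w(z)|\le C_d\|w\|_{\mathcal W}\quad\text{for all }\beta,z. \tag{9}$$
In particular, $w$ equals its Taylor series. The limit of $\Gamma$ is singular on $Q$, so at each point of $Q$ the vectors $(w,\nabla w)$ lie in a common hyperplane. Hence, for any $w_0,\dots,w_d\in\mathcal W$,
$$\det\left[w_l,\ z^{(1)}\partial_1w_l,\ \dots,\ z^{(d)}\partial_dw_l\right]_{l=0}^d=0\quad\text{on }Q. \tag{10}$$

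We use the leading-monomial argument for Wronskians [5]. Call the lowest exponent in the Taylor series of a nonzero $w$, in graded lexicographic order, its initial exponent. If the $w_l$ have initial exponents $\beta_l$, the coefficient of $z^{\sum\beta_l}$ in Eq. (10) is a nonzero multiple of $\det[1,\beta_l]_{l=0}^d$. All initial exponents of $\mathcal W$ therefore lie in one affine hyperplane, and at most $K^{d-1}$ of them have degree below $K$.

It follows that the subspace $\mathcal W_K$ of functions with no Taylor terms of degree below $K$ has codimension at most $K^{d-1}$. Take $K=2dr$. By Eq. (9), a unit vector $w\in\mathcal W_K$ satisfies
$$|w(z)|\le C_d\sum_{l\ge K}\frac{(dr/2)^l}{l!}\le C_d(e/4)^K\quad\text{on }Q.$$
Splitting $\Psi_\infty$ into the reproducing kernels of $\mathcal W_K^\perp$ and $\mathcal W_K$ gives
$$ar^d\le\int_Q\Psi_\infty(z,z)\,dz\le(2dr)^{d-1}+C_dr^d(e/4)^{4dr}.$$
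This is false when $r$ is sufficiently large in terms of $a$ and $d$, which proves the claim.

*Returning to the original variables.* By Eq. (8), $\Gamma$ is uniformly Lipschitz. After decreasing $c$, we thus have $\Gamma\succeq c\mathsf I$ on a subset of $[-5k,5k]^d$ of volume at least $ck^d$. With $z=\sqrt kx$,
$$\sqrt{\gamma(x)}\,Jp_i(x)=k^{d/4}\left(\psi_i,\ \nabla\psi_i+\frac z{2k}\psi_i\right)(z).$$
On $[-5k,5k]^d$ this change of components and its inverse are uniformly bounded. Hence $\gamma\,\Phi\mathsf M\Phi^*\succeq ck^{d/2}\mathsf I$ on the subset, which also gives $\gamma\chi\ge ck^{d/2}$ there. Eq. (8) for $\mathsf M=\mathsf I$ gives $\gamma\chi\le Ck^{d/2}$.

We conclude that $\mathsf U^*\mathsf M\mathsf U\succeq c\mathsf I$ on a set of $m$-measure at least $ck^d$. Since $N_k\le(2k)^d$, this completes the proof. ∎

## 12 Proofs for Section 7

### 12.1 Proof of Lemma 5

If $i\ge2$, then $i\le2kd^{-1/3}$. For large $d$, all $\ell\in\mathcal L$ thus satisfy $\ell\ge k/2$, and this also holds if $i=1$. Each parity contributes $2i-1$ terms of the form $1/\ell+1/(\ell+d-2)$. Their sum is at most $1/(k-1)+1/d$ if $i=1$, and at most $8i/k\le16d^{-1/3}$ otherwise. This proves the first statement.

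Next, decompose $p=\sum_\ell p_\ell$ by harmonic degree. The Cauchy–Schwarz inequality and Eq. (1) give
$$\|Tp\|^2=\sum_\ell\Lambda_\ell\int\frac{p_\ell^2}{|x|^2}d\gamma\ge\sum_\ell\frac{\Lambda_\ell\|p_\ell\|^2}{2d+4k}\ge\frac k{16}\|p\|^2,$$
since $\Lambda_\ell\ge k(k+d)/4$.

Finally, a harmonic degree $\ell\le k-4i+2$ occurs at least $2i$ times in $\Pi_k$, and $i$ fewer times in $\Pi_{k-2i}$. Therefore
$$N_k-\dim\Pi'\le2N_{k-2i}\le2N_k\left(\frac k{k+d}\right)^{2i}.$$
The last power is at most $(d^{-2/3})^2$ if $k\le d^{1/3}$, and at most $(d^{-1/3})^4$ if $d^{1/3}<k\le d^{2/3}$. For larger $k$ it is at most $4^{-d^{1/3}}\le d^{-4/3}$, since $k\ln(1+d/k)$ increases with $k$. ∎

### 12.2 Proof of Proposition 4

Write $x=r\omega$, $y=r'\omega'$ and $t=\omega\cdot\omega'$, with $|\omega|=|\omega'|=1$. The space $\mathcal V$ is the orthogonal sum over $\ell\in\mathcal L$ of the spaces $F_\ell\otimes\nabla_S\mathcal H_\ell$. Here $\nabla_S$ is the spherical gradient, and $F_\ell$ is spanned by the functions $r^{\ell+2j-1}$ with $\ell+2j\le k$. Let $\pi_\ell$ be the reproducing kernel of $F_\ell$ for the law of $|x|$, and let $\zeta_\ell(t)$ be that of $\mathcal H_\ell$ on the sphere.

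The orthogonal projection onto $\mathcal V$ has the kernel
$$\begin{aligned}\mathsf G(x,y)&=\sum_{\ell\in\mathcal L}\frac{\pi_\ell(r,r')}{\Lambda_\ell}\left[\zeta_\ell'(t)\mathsf P_x\mathsf P_y+\zeta_\ell''(t)(\mathsf P_x\omega')(\mathsf P_y\omega)^T\right]\\&=a\,\mathsf P_x\mathsf P_y+b\,uu'^T,\end{aligned} \tag{11}$$
where $u$ and $u'$ are the unit vectors along $\mathsf P_x\omega'$ and $\mathsf P_y\omega$. The scalars $a$ and $b$ are symmetric in $x,y$ and depend only on $r,r',t$. Let $\mathsf A$ and $\mathsf B$ be the operators given by the two terms in the last line.

The Gegenbauer derivative recurrence [8] gives
$$\zeta_\ell'=(2\ell+d-2)(\zeta_{\ell-1}+\zeta_{\ell-3}+\cdots).$$
Each kernel $\pi_\ell(\zeta_{\ell-1}+\zeta_{\ell-3}+\cdots)$ defines an orthogonal projection in $L^2(\gamma)$, and opposite parities of $\ell$ give orthogonal ranges. Lemma 5 thus gives $\|\mathsf A\|\le\alpha$.

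The matrix $\mathsf G(x,y)$ acts as $a$ on $\{x,y\}^\perp$. Hence $|a|\le\|\mathsf G(x,y)\|_F/\sqrt{d-2}$ and $|b|\le2\|\mathsf G(x,y)\|_F$. With integrals taken against $\gamma\otimes\gamma$, we have $\iint\|\mathsf G\|_F^2=v$, and so
$$\iint b^2\le4v,\qquad\iint|ab|\le\frac{2v}{\sqrt{d-2}}. \tag{12}$$
Given $x$, $r'$ and $t$, the vector $u$ is uniform on the unit sphere of $x^\perp$. The symmetry of $b$ and the fourth moments of $u$ therefore give
$$\iint b^2\left|u^T\mathsf Z(x)u\right|\left|u'^T\mathsf Z(y)u'\right|\le\iint b^2\left(u^T\mathsf Z(x)u\right)^2\le4v\sup_x\frac{(\operatorname{tr}\mathsf Z)^2+2\operatorname{tr}\mathsf Z^2}{D(D+2)}. \tag{13}$$

For the first statement, $\mathsf T_{\mathsf Z}$ has the same nonzero eigenvalues as $\mathsf{ZGZ}=\mathsf{ZAZ}+\mathsf{ZBZ}$. The first term has norm at most $\alpha$. The squared Hilbert–Schmidt norm of the second term is the left side of Eq. (13), which is at most $12s^2v/D^2$. Weyl's inequalities give the result.

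For the second statement, $\|\mathsf T_{\mathsf Z}\|_F^2=\operatorname{tr}(\mathsf{GZAZ})+\operatorname{tr}(\mathsf{GZBZ})$. The first trace is at most $\alpha v$. By Eq. (11), the second equals
$$\iint\left[ab\,(\mathsf Z(x)u)\cdot(\mathsf Z(y)u')+b^2\,(u^T\mathsf Z(x)u)(u'^T\mathsf Z(y)u')\right].$$
Eqs. (12) and (13) bound this by $2v/\sqrt{d-2}+8v/D$, which completes the proof. ∎

### 12.3 Proof of Proposition 6

We use the resolvent method of [13] with a quantitative error. For function values and a fixed degree, the analogous limiting spectrum was found in [16].

Here $i=1$, so $\Pi'=\mathcal H_{k-1}\oplus\mathcal H_k$. Since $\dim\mathcal H_{k-1}\le N_{k-1}\le2v\ln d/d$, it is sufficient to reduce $T\mathcal H_k$ to dimension $C_\epsilon d^{-1/12}v$. In this proof $\mathsf U$ and $m$ refer to $T\mathcal H_k$, whose dimension is $v_1$, and we set $L_1=v_1/D$.

Multilinear monomials are harmonic, so $v_1\ge\binom dk$. The quantity $9^k/\binom dk$ decreases for $3\le k\le\ln d$, and thus
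$$9^kD^3/v_1\le C. \tag{14}$$

The matrix $\mathsf U(x)$ depends only on $\omega=x/|x|$, and its entries are polynomials in $\omega$ of degree at most $k+1$. Beckner's inequality [4] states that $\|\sum_\ell3^{-\ell/2}F_\ell\|_{L^4}\le\|\sum_\ell F_\ell\|_{L^2}$ for spherical harmonics $F_\ell$ of degree $\ell$ and the uniform probability measure. With Minkowski's inequality, it implies that a matrix polynomial $\mathsf F$ of degree at most $k+1$ on the sphere satisfies
$$\mathbb E\|\mathsf F\|_F^4\le9^{k+1}\left(\mathbb E\|\mathsf F\|_F^2\right)^2. \tag{15}$$

*Concentration.* Draw $n=\lceil(1+\epsilon)L_1\rceil$ independent points from $m/L_1$, and let $\beta=n/L_1\in[1+\epsilon,2]$. Take $z=t+\mathrm iy$ with $y=d^{-1/12}$ and $0\le t\le\epsilon^2/18$. Let $\mathsf H_+=(\mathsf S-z\mathsf I)^{-1}$, and let $\mathsf H$ be the same resolvent without the last point.

Since $\mathcal H_k$ is irreducible under orthogonal maps, $\mathbb E\mathsf H=\phi\mathsf I$ for a scalar $\phi$ with $\operatorname{Im}\phi>0$. The operator $\mathsf Q=\mathsf U_n^*\mathsf H\mathsf U_n$ on $x_n^\perp$ thus has mean $\phi\mathsf I$ given $x_n$. The Woodbury identity gives
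$$(\mathsf I+\mathsf Q)^{-1}=\mathsf I-\mathsf U_n^*\mathsf H_+\mathsf U_n,\qquad\|(\mathsf I+\mathsf Q)^{-1}\|\le2/y. \tag{16}$$

Let $\mathsf H^{(l)}$ also omit the point $l<n$, and let $\mathsf F=\mathsf U_n^*\mathsf H^{(l)}\mathsf U_l$. By the same identity, omitting this point changes $\mathsf Q$ by at most $2\|\mathsf F\|_F^2/y$ in Frobenius norm. Since $\mathbb E\,\mathsf U_l\mathsf U_l^*=\mathsf I/L_1$, the mean of $\|\mathsf F\|_F^2$ over $x_l$ is at most $D/(L_1y^2)$. The Efron–Stein inequality and Eqs. (14) and (15) give
$$\mathbb E\|\mathsf Q-\phi\mathsf I\|_F^2\le n\,\frac4{y^2}\,9^{k+1}\frac{D^2}{L_1^2y^4}\le\frac C{y^6}. \tag{17}$$

*An equation for $\phi$.* Taking the trace of $\mathsf S\mathsf H_+=\mathsf I+z\mathsf H_+$ and using Eq. (16) gives
$$1+\frac z{v_1}\mathbb E\operatorname{tr}\mathsf H_+=\beta\left(1-\frac1D\mathbb E\operatorname{tr}(\mathsf I+\mathsf Q)^{-1}\right).$$
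We have $|\operatorname{tr}(\mathsf H_+-\mathsf H)|\le2D/y$ and
$$(1+\phi)(\mathsf I+\mathsf Q)^{-1}=\mathsf I+(\mathsf I+\mathsf Q)^{-1}(\phi\mathsf I-\mathsf Q).$$
After the trace identity is multiplied by $1+\phi$, Eqs. (16) and (17) bound the error terms by $Cd^{-1/2}y^{-4}=Cy^2$. Hence
$$(1+z\phi)(1+\phi)=\beta\phi+O(y^2).$$
Since $|z|\le\frac18$, this forces $|\phi|\ge\frac18$ and $|1+\phi|\ge\frac18$. Dividing gives
$$\frac1\phi+z-\frac\beta{1+\phi}=O(y^2),\qquad z\phi+\frac1\phi+z=\beta-1+O(y^2).$$
The imaginary part of the first equation shows that $\beta|\phi|^2<|1+\phi|^2$, and so $|\phi|\le3/\epsilon$. The imaginary part of the second then gives $(|\phi|^{-2}-t)\operatorname{Im}\phi\le Cy/\epsilon$. Since $t\le\epsilon^2/18$, we obtain $\operatorname{Im}\phi\le C_\epsilon y$.

*Counting eigenvalues.* The expected number of eigenvalues of $\mathsf S-\mathsf U_n\mathsf U_n^*$ in $[t-y,t+y]$ is at most $2yv_1\operatorname{Im}\phi\le C_\epsilon y^2v_1$. At most $1/y$ such intervals cover $[0,\epsilon^2/18]$, and adding the last point can only increase the eigenvalues.

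With probability at least $\frac12$, the operator $\mathsf S$ therefore has at most $C_\epsilon yv_1$ eigenvalues below $\epsilon^2/18$. After conditioning on this event, Lemma 4 applies with $B=4$, which completes the proof. ∎
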